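\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE How many half-spaces can the shrinking projection method discard?}
\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}: The shrinking projection method projects its starting point onto the intersection of all the half-spaces generated so far. We ask what happens if the oldest $m_n$ of them have been discarded by step $n$. For a relaxation parameter $\alpha\in(0,1)$, the answer is a sharp threshold. If $\limsup m_n/\log n<1/(2\log(1/\alpha))$, the method converges strongly for every nonexpansive mapping with a fixed point. If the strict inequality is reversed, it diverges for some such mapping of $\ell^2$. At twice the threshold, divergence already occurs in the plane. The convergence theorem applies to finite families of split equilibrium problems and strict pseudo contractions.

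\section{Introduction and Preliminaries}

All Hilbert spaces below are real, and $\to$ denotes convergence in norm. We write $F(S)$ for the fixed point set of a mapping $S$, and $P_C$ for the metric projection onto a closed convex set $C$. A mapping $S$ is called (i) nonexpansive if $\|Sx-Sy\|\le\|x-y\|$; (ii) firmly nonexpansive if $\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle$; (iii) a $k$-strict pseudo contraction, where $0\le k<1$, if
\[
\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2 .
\]
For a bifunction $f$ on $C\times C$, let $EP(f)$ be the set of $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. Given a second bifunction $g$ and a bounded linear operator $A$, the split equilibrium problem asks for $x\in EP(f)$ with $Ax\in EP(g)$.

In 2008, Takahashi, Takeuchi and Kubota \cite{TTK} introduced the shrinking projection method. In 2018, Ghaffar, Ullah, Khan and Mumtaz \cite{GUKM} applied it to split equilibrium and fixed point problems. In their displayed algorithm, the set $C_{n+1}$ is only the newest half-space, whereas their proof uses $C_{n+1}\subset C_n$. The intersection was presumably left out by accident. It is also the expensive part of the method, so it is natural to ask how much of it can really be left out.

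Let $H$ be a Hilbert space and let $S:H\to H$ be nonexpansive with $F(S)\ne\emptyset$. Let $\{m_n\}$ be a nondecreasing sequence of integers with $0\le m_n\le n-1$. We study the scheme
\begin{equation}\label{alg}
\begin{array}{l}
x_1\in H,\quad C_1=H,\\
y_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\\
D_n=\{z\in H:\|y_n-z\|\le\|x_n-z\|\},\\
C_{n+1}=D_{m_n+1}\cap\dots\cap D_n,\\
x_{n+1}=P_{C_{n+1}}x_1,\quad n\ge1 .
\end{array}
\end{equation}
The choice $m_n=0$ is the method of \cite{TTK}. The choice $m_n=n-1$ keeps one half-space, as in the display of \cite{GUKM}.

Constraints have long been dropped from outer approximation methods, but the known rules protect the progress already made. In 1970, Topkis \cite{Topkis} gave conditions under which inactive constraints may be dropped; see also Eaves and Zangwill \cite{EZ}. Haugazeau's method and the CQ method \cite{Haug,BC,NT} replace the past by one aggregate half-space. In both approaches the optimal values of the subproblems still increase; for projections, these values are the distances $\|x_n-x_1\|$. Deletion by age was studied in 2021 by Sugishita, Grothey and McKinnon \cite{SGM} for a regularized cutting-plane method, in which the centre moves and a step size keeps consecutive iterates close. The scheme \eqref{alg} has none of these safeguards. It may discard an active constraint, and the next iterate may fall back almost to $x_1$. We know of no earlier convergence theorem for it with $m_n\to\infty$.

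We show that, for $\alpha_n=\alpha\in(0,1)$, the critical growth is
\[
m_n\sim\frac{\log n}{2\log(1/\alpha)} .
\]
In other words, the $j$th half-space has to be kept until about step $\alpha^{-2j}$. Theorem 3.1 gives strong convergence below this threshold, and Theorem 3.3 gives a counterexample for every schedule above it. In particular, it is not enough to keep all but $\sqrt n$ of the first $n$ half-spaces.

\medskip
\noindent\textbf{Remark 1.1.} The theorem of \cite{TTK} needs no positive lower bound on $\alpha_n$. Here that bound is what permits deletion. Take $\alpha_n=0$, $H=\mathbb R$, $S=-I$ and $x_1=1$. An iterate equal to $1$ produces $D_n=(-\infty,0]$, and an iterate equal to $0$ produces $D_n=\mathbb R$. Hence both values occur infinitely often whenever $m_n\to\infty$.

\section{Preliminaries}

We first list four known facts, and then prove two lemmas on which the main results rest.

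\medskip
\noindent\textbf{Lemma 2.1} (see \cite{BCbook})\textbf{.}
(i) If $C$ is closed and convex and $x=P_C0$, then $\|z-x\|^2\le\|z\|^2-\|x\|^2$ for all $z\in C$.

(ii) Let $C=\{z:h_j(z)\ge0\text{ for }j\in J\}$, where $J$ is finite and $h_j(z)=c_j-\langle b_j,z\rangle$. A point $x\in C$ equals $P_C0$ if and only if $x=-\sum_j\tau_jb_j$ with $\tau_j\ge0$ and $\tau_jh_j(x)=0$. In that case, for all $J'\subset J$ and $z\in H$,
\begin{equation}\label{kkt}
\Big\langle-\sum_{j\in J'}\tau_jb_j,\;z-x\Big\rangle=\sum_{j\in J'}\tau_jh_j(z).
\end{equation}

\medskip
\noindent\textbf{Lemma 2.2} (Browder \cite{Browder})\textbf{.} Let $S:H\to H$ be nonexpansive with $F(S)\neq\emptyset$. For each $t>0$ there is a unique point $z_t$ with $z_t=\frac{t}{t+2}Sz_t$. It depends continuously on $t$, satisfies $\|z_t\|\le\|P_{F(S)}0\|$, and tends to $P_{F(S)}0$ as $t\to\infty$.

\medskip
For two pairs of vectors $(x,b)$ and $(x',b')$, put
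\[
[x,b;x',b']=\langle b-b',x-x'\rangle-\|b-b'\|^2 .
\]
The pairs are \emph{compatible} if this number is nonnegative, and \emph{strictly compatible} if it is positive. The bracket is additive over orthogonal decompositions. Compatibility says that $\|(x-2b)-(x'-2b')\|\le\|x-x'\|$, so the Kirszbraun--Valentine extension theorem takes the following form.

\medskip
\noindent\textbf{Lemma 2.3} (\cite{Valentine})\textbf{.} Every set of mutually compatible pairs in $H\times H$ lies in the graph of a mapping $B:H\to H$ such that $I-2B$ is nonexpansive.

\medskip
\noindent\textbf{Lemma 2.4} (\cite{CH})\textbf{.} Let $C\subset H$ be nonempty, closed and convex. Let $f:C\times C\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. For $r>0$ and $x\in H$, there is a unique $z=T_r^fx\in C$ with $rf(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^f$ is firmly nonexpansive and $F(T_r^f)=EP(f)$.

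\medskip
We now fix notation for \eqref{alg}. Assume that $0<\alpha\le\alpha_n<1$, and put
\[
\lambda=1-\alpha,\qquad B=\tfrac12(I-S),\qquad b_n=Bx_n,\qquad p=P_{F(S)}x_1 .
\]
Any two pairs in the graph of $B$ are compatible. Moreover, $D_n=\{h_n\ge0\}$, where
\[
h_n(z)=\langle b_n,x_n-z\rangle-(1-\alpha_n)\|b_n\|^2\ \ge\ \langle b_n,x_n-z\rangle-\lambda\|b_n\|^2 .
\]
Since $Bp=0$, we have $h_n(p)\ge0$, so the scheme is well defined. If $x_1=p$, the sequence is constant. Otherwise we translate and rescale so that $x_1=0$ and $\|p\|=1$. Lemma 2.1(i) then gives
\begin{equation}\label{norm}
\|x_n-p\|^2\le1-\|x_n\|^2 .
\end{equation}
Put $M_n=\max_{i\le n}\|x_i\|$ and $z_\infty=p$, with the convention $1/\infty=0$. For $t\in(0,\infty]$, $z=z_t$ and $\ell=\|z\|$, we have $Bz=-z/t$. Compatibility of $(x_j,b_j)$ with $(z,Bz)$ therefore yields
\begin{equation}\label{basic}
\langle b_j,x_j-z\rangle\ge\frac{\ell}{t}\,(\ell-\|x_j\|)+\Big\|b_j+\frac zt\Big\|^2 .
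\end{equation}

The next lemma says that the method cannot advance faster than geometrically, with ratio $\alpha$.

\medskip
\noindent\textbf{Lemma 2.5.} Let $t\in(0,\infty]$ and suppose that $M_n\le\ell=\|z_t\|$. Then
\[
\|x_i\|\le(1-\alpha^{i-1})(1+2/t)\,\ell\qquad(1\le i\le n).
\]
In particular, taking $t=\infty$, we have $M_n<1$ for all $n$.

\smallskip
\noindent\textbf{Proof.} Let $i<n$ and suppose that $x=x_{i+1}\ne0$. Write $x=-\sum_{j\le i}\tau_jb_j$ as in Lemma 2.1(ii), and let $\bar x=\sum\tau_jx_j/\sum\tau_j$. Put $z=z_t$ and $g_j=\langle b_j,x_j-z\rangle$.

By \eqref{basic}, $g_j\ge\|b_j\|^2+\frac2t\langle b_j,z\rangle$. Hence $h_j(z)\ge\alpha g_j+\frac{2\lambda}{t}\langle b_j,z\rangle$. Since $B$ is monotone and $\sum\tau_j(x_j-\bar x)=0$,
\[
\sum\tau_jg_j=\sum\tau_j\langle b_j-B\bar x,x_j-\bar x\rangle+\langle x,z-\bar x\rangle\ge\langle x,z-\bar x\rangle .
\]
Now \eqref{kkt} gives $\langle x,z-x\rangle\ge\alpha\langle x,z-\bar x\rangle-\frac{2\lambda}{t}\langle x,z\rangle$, that is,
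\[
\|x\|^2\le\alpha\langle x,\bar x\rangle+\lambda(1+2/t)\langle x,z\rangle .
\]
Thus $\|x_{i+1}\|\le\alpha M_i+\lambda(1+2/t)\ell$, which also holds if $x_{i+1}=0$. The claim follows by induction from $x_1=0$. \hfill$\square$

\medskip
The last lemma describes a very slow run of the method without deletion. Write
\[
D(x,b)=\{z:\langle b,x-z\rangle\ge\lambda\|b\|^2\}.
\]
When $\alpha_n=\alpha$, we have $D_n=D(x_n,b_n)$.

\medskip
\noindent\textbf{Lemma 2.6.} There is $c=c(\lambda)>0$ such that, for every sufficiently small $\varepsilon>0$, there exist a finite-dimensional Hilbert space $E$, a unit vector $u\in E$, and mutually compatible pairs $(\xi_i,\eta_i)\in E\times E$, $1\le i\le L$, with $L\ge c\varepsilon^{-2}$ and the following properties:

(a) $\xi_1=0$, and $\xi_{i+1}$ is the projection of $0$ onto $\bigcap_{l\le i}D(\xi_l,\eta_l)$;

(b) $\|\xi_i\|\le1$, $\|\eta_i\|\le1$ and $\langle\xi_i,u\rangle\ge0$;

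(c) $[\xi_i,\eta_i;\tau u,0]\ge\varepsilon/8$ for all $\tau\in[3/4,1]$.

\noindent If only $L\ge c\varepsilon^{-1}$ is required, one can take $E=\mathbb Ru$.

\smallskip
\noindent\textbf{Proof.} Put
\[
\sigma^2=16\varepsilon,\quad \kappa^2=\frac\lambda4,\quad c_1=\frac{\lambda}{512},\quad R=\Big\lfloor\frac{c_1}{\varepsilon}\Big\rfloor,\quad K=\Big\lfloor\frac1{256\varepsilon}\Big\rfloor,
\]
and $\rho_r=\varepsilon(2-r/R)\in[\varepsilon,2\varepsilon]$ for $0\le r\le R$. The pairs are listed in rounds $r=0,\dots,R$.

Let $s_1$ be the least multiple of $\lambda\rho_0$ that is at least $1/4$. Round $0$ consists of the pairs $(su,-\rho_0u)$ for $s=0,\lambda\rho_0,2\lambda\rho_0,\dots,s_1-\lambda\rho_0$. Their half-spaces are $\{\langle u,z\rangle\ge s+\lambda\rho_0\}$. So (a) holds in this round, and the next point is $s_1u$. Put $s_{r+1}=s_r+\lambda\rho_r$ for $1\le r\le R$. All the $s_r$ lie in $[1/4,1/2]$.

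In round $r\ge1$, write $s=s_r$ and $\rho=\rho_r$, and let
\[
V=\lambda\rho(1+\sigma^2+\kappa^2)\in[\lambda\rho,2\lambda\rho].
\]
Take new orthonormal vectors $e_0,\dots,e_K$, orthogonal to $u$ and to all vectors used before. The round consists of the pairs $(w_k,-\rho\nu_k)$, $0\le k\le K+1$, where
\[
w_0=su,\qquad w_k=su+\frac{\lambda\rho}{\sigma}e_0+\frac V\kappa\sum_{1\le i<k}e_i\quad(k\ge1),
\]
\[
\nu_0=\frac{u+\sigma e_0}{1+\sigma^2},\qquad \nu_k=u-\sigma e_0+\kappa e_k\quad(1\le k\le K),\qquad \nu_{K+1}=u .
\]
There are at least $RK$ pairs in total, and at least $1/(8\varepsilon)$ in round $0$. This gives both bounds on $L$. Property (b) holds because $\|w_k-su\|^2\le\varepsilon$ and $\|\rho\nu_k\|\le4\varepsilon$.

\emph{Property} (a). The half-spaces of round $r$ are, in order,
\[
\langle u+\sigma e_0,z\rangle\ge s+\lambda\rho,\qquad
\langle\nu_k,z\rangle\ge s-\lambda\rho+V\quad(1\le k\le K),\qquad
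\langle u,z\rangle\ge s+\lambda\rho .
\]
Each contains $s'u$ for all $s'\ge s_{r+1}$. In the same way, the half-spaces of earlier rounds contain $s'u$ for all $s'\ge s_r$. Their normals are orthogonal to the new vectors, so they contain every $w_k$. The last of them is $\{\langle u,z\rangle\ge s\}$.

For $1\le k\le K+1$, the point $w_k$ lies on the boundary of this last half-space and on the boundaries of the first $k$ half-spaces of round $r$. With $\zeta=(k-1)V/\kappa^2\le1/16$, we have
\[
w_k=\Big(s-\frac{\lambda\rho}{\sigma^2}-2\zeta\Big)u+\Big(\frac{\lambda\rho}{\sigma^2}+\zeta\Big)(u+\sigma e_0)+\frac V{\kappa^2}\sum_{1\le i<k}\nu_i .
\]
All coefficients are nonnegative, since $s\ge1/4$ and $\lambda\rho/\sigma^2\le1/8$. By Lemma 2.1(ii), $w_k$ is the required projection. After the round, the projection is $s_{r+1}u$: this point is the projection of $0$ onto the newest half-space, and it lies in all the others.

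\emph{Compatibility within a round.} In round $0$ all brackets vanish. In a later round, let $i<k$. The number $-\langle\nu_k-\nu_i,w_k-w_i\rangle$ equals $V$ if $i\ge1$, and is at least $\lambda\rho/(1+\sigma^2)$ if $i=0$. On the other hand, $\rho\|\nu_k-\nu_i\|^2\le\rho(\lambda/2+O(\varepsilon))$. So the bracket is nonnegative for small $\varepsilon$.

\emph{Compatibility between rounds.} Let $\xi^\perp$ and $\eta^\perp$ denote components orthogonal to $u$. Every pair satisfies
\begin{equation}\label{perp}
\langle\eta^\perp,\xi^\perp\rangle-\|\eta^\perp\|^2\ge-64\varepsilon^3 .
\end{equation}
Indeed, the left side is at least $-\rho^2\sigma^2$ for $k=0$, equals $\rho^2(\lambda-\sigma^2-\kappa^2)\ge0$ for $1\le k\le K$, and vanishes otherwise.

Take pairs $(\xi,\eta)$ and $(\xi',\eta')$ from rounds $r<r'$, and let $\theta=\langle\eta'-\eta,u\rangle$. This number differs from $(r'-r)\varepsilon/R$ by at most $32\varepsilon^2$. Therefore
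\[
\frac{\varepsilon^2}{2c_1}\le\theta\le\frac{3(r'-r)\varepsilon^2}{c_1},\qquad\text{while}\qquad \langle\xi'-\xi,u\rangle\ge(r'-r)\lambda\varepsilon .
\]
For small $\varepsilon$, the part of the bracket along $u$ is thus
\[
\theta\big(\langle\xi'-\xi,u\rangle-\theta\big)\ge\frac{\varepsilon^2}{2c_1}\cdot\frac{\lambda\varepsilon}{2}=128\varepsilon^3 .
\]
The remaining components of the two pairs lie in orthogonal subspaces. By \eqref{perp}, they contribute at least $-128\varepsilon^3$.

\emph{Property} (c). The part of the bracket along $u$ is at least $\frac{\varepsilon}{1+\sigma^2}(\frac14-2\varepsilon)$, and the rest is bounded below by \eqref{perp}. \hfill$\square$

\section{Main results}

We begin with the convergence theorem.

\medskip
\noindent\textbf{Theorem 3.1.} Let $H$ be a Hilbert space, let $S:H\to H$ be nonexpansive with $F(S)\ne\emptyset$, and let $\{x_n\}$ be generated by \eqref{alg}. Assume that:

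(C1): $0<\alpha\le\alpha_n\le\bar\alpha<1$ for all $n$;

(C2): $n\,\alpha^{2m_n}/(1+m_n)^2\to\infty$.

\noindent Then $x_n\to P_{F(S)}x_1$. Condition (C2) holds in particular if
\[
\limsup_{n\to\infty}\frac{m_n}{\log n}<\frac1{2\log(1/\alpha)} .
\]

\smallskip
\noindent\textbf{Proof.} We use the notation and normalization of Section 2. By \eqref{norm}, it suffices to show that $\|x_n\|\to1$. The plan is to show that the farthest iterate so far depends very little on the discarded half-spaces.

Since $M_n<1$, Lemma 2.2 and the intermediate value theorem give a number $t_n\ge4/\alpha$ with
\begin{equation}\label{tn}
M_n=\|z_{t_n}\|\Big(1-\frac4{\alpha t_n}\Big).
\end{equation}
Fix $n$, and write $t=t_n$, $z=z_t$, $\ell=\|z\|\in(0,1]$ and $m=m_n$. For $j\le n$ we have $\ell-\|x_j\|\ge4\ell/(\alpha t)$. Also
\[
\|b_j+z/t\|^2\ge\Big(1-\frac\alpha2\Big)\|b_j\|^2-\frac{2\ell^2}{\alpha t^2}.
\]
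Hence \eqref{basic} gives
\begin{equation}\label{slack}
h_j(z)\ge\frac{\ell}{2t}\,(\ell-\|x_j\|)+\frac\alpha2\|b_j\|^2\qquad(j\le n).
\end{equation}
In particular, $z$ lies in $D_1,\dots,D_n$.

\emph{Step 1: $t_n\alpha^{m_n}\to\infty$.} For $i\le n$, put $\Delta_i=\ell^2-\|x_i\|^2$. Then $4\ell^2/(\alpha t)\le\Delta_i\le\ell^2$. Lemma 2.1(i) gives $\|x_i-z\|^2\le\Delta_i$. By \eqref{basic},
\[
\|b_i\|\sqrt{\Delta_i}\ge\langle b_i,x_i-z\rangle\ge\frac{\Delta_i}{2t}.
\]
Let $\mu=1-\bar\alpha$. The distance from $x_i$ to $D_i$ is at least $\mu\|b_i\|$. So if $i<n$ and $C_{i+1}\subset C_i$, then Lemma 2.1(i) yields
\[
\Delta_i-\Delta_{i+1}\ge\|x_{i+1}-x_i\|^2\ge\mu^2\|b_i\|^2\ge\frac{\mu^2}{4t^2}\Delta_i .
\]
In view of the bounds on $\Delta_i$, this can happen for at most $4\mu^{-2}t^2\log t$ consecutive values of $i$. The inclusion $C_{i+1}\subset C_i$ fails for at most $m_n$ values of $i<n$. Therefore
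\begin{equation}\label{count}
n\le(1+m_n)\big(1+4\mu^{-2}t_n^2\log t_n\big).
\end{equation}
If $t_n\alpha^{m_n}$ were bounded along a subsequence, \eqref{count} would give $n=O\big((1+m_n)^2\alpha^{-2m_n}\big)$ along it. This contradicts (C2). So $t_n\alpha^{m_n}\to\infty$. In particular $t_n\to\infty$, and $M_n\to1$ by \eqref{tn}.

\emph{Step 2: the discarded half-spaces carry little weight.} Let $n$ be so large that $t\alpha^m\ge4$. For $j\le m$, Lemma 2.5 gives
\[
\ell-\|x_j\|\ge\ell(\alpha^{j-1}-2/t)\ge\ell\alpha^m/2 .
\]
By \eqref{slack} and the inequality of arithmetic and geometric means,
\begin{equation}\label{old}
h_j(z)\ge\ell\,\sqrt{\frac{\alpha^{m+1}}{2t}}\;\|b_j\|\qquad(j\le m).
\end{equation}
Choose $x\in\{x_1,\dots,x_n\}$ with $\|x\|=M_n$. Write $x=-\sum_{j<n}\tau_jb_j$ as in Lemma 2.1(ii), with $\tau_j=0$ for the half-spaces that were not used to compute $x$. By \eqref{kkt} and \eqref{tn},
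\[
\sum_j\tau_jh_j(z)=\langle x,z-x\rangle\le M_n(\ell-M_n)\le\frac{4\ell^2}{\alpha t}.
\]
Every term on the left is nonnegative. So, by \eqref{old}, the vector $v=-\sum_{j\le m}\tau_jb_j$ satisfies
\begin{equation}\label{v}
\|v\|\le\frac{6}{\alpha^{3/2}\sqrt{t_n\alpha^{m_n}}}.
\end{equation}

\emph{Step 3: conclusion.} The point $x_{n+1}$ lies in $D_j$ for $m<j\le n$. Applying \eqref{kkt} to these indices gives $\langle x-v,x_{n+1}-x\rangle\ge0$. Hence
\[
\|x-v\|\,\|x_{n+1}\|\ge\langle x-v,x\rangle\ge\|x-v\|\big(\|x-v\|-\|v\|\big).
\]
It follows that $\|x_{n+1}\|\ge M_n-2\|v\|$, an inequality which is trivial if $x=v$. By Step 1 and \eqref{v}, the right side tends to $1$. \hfill$\square$

\medskip
\noindent\textbf{Corollary 3.2.} Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of Hilbert spaces. For $1\le i\le N$, let $f_i$ and $g_i$ be bifunctions on $C$ and $Q$ as in Lemma 2.4, let $A_i:H_1\to H_2$ be bounded and linear, and let $S_i:C\to C$ be a $k$-strict pseudo contraction. Suppose that
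\[
\mathbb F=\{x: x\in F(S_i)\cap EP(f_i)\text{ and }A_ix\in EP(g_i)\text{ for all }i\}\ne\emptyset .
\]
Fix $r,s>0$, $\beta\in(k,1)$, and $\gamma>0$ with $\gamma\|A_i\|^2\le1$ for all $i$. Put
\[
U_i=(\beta I+(1-\beta)S_i)\,T_r^{f_i}\big(I-\gamma A_i^*(I-T_s^{g_i})A_i\big),\qquad
\Theta=N\Big(2+\frac{1-\beta}{\beta-k}\Big).
\]
Let $\{x_n\}$ be generated by \eqref{alg} in $H_1$, with its second line replaced by $y_n=U_N\cdots U_1x_n$. If
\[
\limsup_{n\to\infty}\frac{m_n}{\log n}<\frac1{2\log(1+\Theta)},
\]
then $x_n\to P_{\mathbb F}x_1$.

\smallskip
\noindent\textbf{Proof.} Say that $W$ has type $\theta$ if
\[
\|Wx-Wx'\|^2\le\|x-x'\|^2-\theta^{-1}\|(I-W)x-(I-W)x'\|^2 .
\]
By the Cauchy--Schwarz inequality, types add under composition; this rule is well known \cite{OY}. The mapping $\beta I+(1-\beta)S_i$ has type $(1-\beta)/(\beta-k)$, and $T_r^{f_i}$ has type $1$. Let $W$ be the remaining factor of $U_i$, and put $w=(I-T_s^{g_i})A_ix-(I-T_s^{g_i})A_ix'$. Since $I-T_s^{g_i}$ is firmly nonexpansive,
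\[
\|Wx-Wx'\|^2\le\|x-x'\|^2-\gamma\|w\|^2\le\|x-x'\|^2-\|\gamma A_i^*w\|^2 .
\]
So $W$ has type $1$, and $U=U_N\cdots U_1$ has type $\Theta$. Equivalently, $U=\alpha I+(1-\alpha)S$ with $S$ nonexpansive and $\alpha=1/(1+\Theta)$.

Clearly $\mathbb F\subset F(U)$. Conversely, let $x\in F(U)$ and take $x'\in\mathbb F$. All the terms subtracted in the inequalities for the factors must then vanish. Hence every factor fixes $x$ and each $w$ is zero, so $x\in\mathbb F$. Now apply Theorem 3.1. \hfill$\square$

\medskip
We now show that the constant in Theorem 3.1 is optimal. The mapping is built in response to the iterates, in the manner of the resisting oracles of Nemirovsky and Yudin \cite{NY}.

\medskip
\noindent\textbf{Theorem 3.3.} Let $\alpha_n=\alpha\in(0,1)$, and suppose that
\[
\limsup_{n\to\infty}\frac{m_n}{\log n}>\frac1{2\log(1/\alpha)} .
\]
Then there is a nonexpansive mapping $S:\ell^2\to\ell^2$ with $F(S)\ne\emptyset$ such that the sequence generated by \eqref{alg} from $x_1=0$ does not converge in norm. If the upper limit exceeds $1/\log(1/\alpha)$, the same is true in $\mathbb R^2$.

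\smallskip
\noindent\textbf{Proof.} Let $d_j=\min\{n:m_n\ge j\}\ge j+1$ be the step at which $D_j$ is discarded. By hypothesis, there is $\gamma>1/(2\log(1/\alpha))$ such that $m_n\ge\gamma\log n$ for infinitely many $n$. For $j=m_n$, this gives $d_j\le\exp(j/\gamma)$. We can therefore fix $q\in(0,1)$ so close to $1$ that $\omega=1-\lambda q\in(\alpha,1)$ satisfies
\begin{equation}\label{dj}
\liminf_{j\to\infty}d_j\,\omega^{2j}=0 .
\end{equation}

Fix a unit vector $p$. A \emph{history} is a finite, possibly empty, list of mutually compatible pairs $(x_i,b_i)$ with two properties. First, every pair is strictly compatible with $(p,0)$. Second, the $x_i$ obey \eqref{alg} with $x_1=0$ and $D_i=D(x_i,b_i)$. Each $D_i$ then contains $p$ in its interior.

We prove the following claim. \emph{Given a history and $\delta_0>0$, either the theorem holds, or the history extends to a longer one that contains a point within $\delta_0$ of $p$ and whose next iterate has norm at most $\delta_0$.}

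The claim implies the theorem. Apply it repeatedly with $\delta_0\to0$. If the first alternative never occurs, we obtain an infinite list of pairs. By Lemma 2.3, this list and $(p,0)$ lie in the graph of a mapping $B$ with $S=I-2B$ nonexpansive. Then $p\in F(S)$, and the iterates for $S$ cluster at both $p$ and $0$.

\emph{Step 1: a provisional mapping.} Consider the pairs
\[
\pi(x)=\big(x,\,-q(1-\langle x,p\rangle)p\big).
\]
They are mutually compatible, since their brackets equal $q(1-q)\langle x-x',p\rangle^2$. Also $\pi(p)=(p,0)$. By continuity, there is an open ball $O$ about $p$ such that every $\pi(x)$ with $x\in O$ is compatible with the history. Use Lemma 2.3 to place these pairs and the history in the graph of a mapping $B$, and put $S=I-2B$.

Write $\pi_t=\pi((1-t)p)$. For any pair $(x,b)$ and any real $t$,
\begin{equation}\label{pit}
[x,b;\pi_t]=[x,b;p,0]+t\big((1-q)\langle b,p\rangle+q\langle x-b-p,p\rangle\big)+q(1-q)t^2 .
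\end{equation}
We show that $(x,Bx)$ is strictly compatible with $(p,0)$ whenever $\|x\|<1$. Suppose instead that $[x,b;p,0]=0$, where $b=Bx$. Testing against $\pi(p+v)=(p+v,0)$ for small $v\perp p$ shows that $b$ is a multiple of $p$. Hence $\langle b,p\rangle\langle x-b-p,p\rangle=0$. Testing against $\pi_t$ for small $t$ of both signs shows that the coefficient of $t$ in \eqref{pit} vanishes. So both factors are zero, and $\langle x,p\rangle=1$, a contradiction.

In particular, $B$ has no zero in the open unit ball, so $p=P_{F(S)}0$. Run \eqref{alg} with $S$. The run extends the given history, and $\|x_n\|<1$ by Lemma 2.5. Thus every initial segment of the run is a history.

If $\{x_n\}$ does not converge in norm, the theorem holds. Suppose that it converges. Since $\lambda\|b_n\|\le\|x_{n+1}-x_n\|$, its limit is a fixed point of norm at most $1$, and so equals $p$.

Put $\delta_n=1-\langle x_n,p\rangle>0$. For large $n$ we have $x_n\in O$, and hence
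\[
D_n=\{z:\langle z,p\rangle\ge1-\omega\delta_n\},\qquad \delta_{n+1}\le\omega\delta_n .
\]
These half-spaces decrease, and the finitely many earlier ones contain a neighbourhood of $p$. So $x_{n+1}=(1-\omega\delta_n)p$ for all large $n$. We may therefore fix $n_0$, larger than the length of the given history, such that
\[
(x_n,b_n)=\pi_{\delta_n},\qquad \delta_n=\delta_{n_0}\omega^{n-n_0}\qquad(n\ge n_0).
\]

\emph{Step 2: tilting one half-space.} Fix a constant $\Lambda$ with
\begin{equation}\label{Lam}
\frac{\lambda q\Lambda}{16}>\frac1{q(1-q)} .
\end{equation}
For $j>n_0$, put $\delta=\delta_j$ and apply Lemma 2.6 with $\varepsilon=\Lambda\delta$. Its length $L$ is at least a fixed positive multiple of $\omega^{-2j}$. By \eqref{dj}, there are arbitrarily large $j$ with $d_j\le L$. Take such a $j$, large enough for the estimates below.

Put $\rho=q\delta$, $s=\sqrt{\lambda\rho/2}$ and $\bar s=\sqrt{1-s^2}$. Choose orthonormal vectors $\nu,u$ with $p=\bar s\nu+su$. Identify the space $E$ of Lemma 2.6 with a subspace of $\nu^\perp$, with $u$ as its distinguished vector. Keep the pairs with index less than $j$, and keep $x_j=(1-\delta)p$. Replace the rest of the run by
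\[
b_j=-\rho\nu,\qquad (x_{j+i},b_{j+i})=(h\nu+s\xi_i,\;s\eta_i)\quad(1\le i\le d_j-j),
\]
where $h=(1-\delta)\bar s+\lambda\rho$. All the new pairs are within $O(\sqrt\delta)$ of $(p,0)$. Since $\bar s\ge1/2$, we have $1-\delta\le h\bar s\le1$. Lemma 2.6(b) then gives
\begin{equation}\label{coord}
|\langle x_{j+i},p\rangle-1|\le\delta,\qquad|\langle b_{j+i},p\rangle|\le\delta .
\end{equation}

We check that the new points obey \eqref{alg}. Now $D_j=\{\langle\nu,z\rangle\ge h\}$, and $D_{j+i}$ consists of the points whose component in $E$ lies in $sD(\xi_i,\eta_i)$. By Lemma 2.6(a), $x_{j+i}$ is the projection of $0$ onto $D_j\cap\dots\cap D_{j+i-1}$. It lies in $D_l$ for $n_0\le l<j$ by \eqref{coord}, and for $l<n_0$ because it is close to $p$. Since $m_{j+i-1}<j$, it is the projection of $0$ onto $C_{j+i}$, as required.

At step $n=d_j$, only half-spaces with index greater than $j$ remain. By Lemma 2.6(c) with $\tau=1$, they all contain $su$. Hence
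\[
\|x_{d_j+1}\|\le s,\qquad\text{while}\qquad \|x_j-p\|=\delta .
\]
Both numbers are at most $\delta_0$ when $j$ is large.

\emph{Step 3: compatibility.} It remains to show that the new list is a history. The finitely many pairs with index less than $n_0$ are strictly compatible with $(p,0)$. They are therefore compatible with all the new pairs when $j$ is large. The other retained pairs have the form $\pi_t$ with $t\ge\delta/\omega$, and $(p,0)=\pi_0$.

Consider first $(x_j,b_j)$. We have $b_j=-q\delta p-r$, where $r=\rho(\nu-p)$ has norm $O(\delta^{3/2})$. Thus
\begin{align*}
[x_j,b_j;\pi_t]&=\big\langle q(t-\delta)p-r,\;(1-q)(t-\delta)p+r\big\rangle\\
&\ge q(1-q)(t-\delta)^2-|t-\delta|\,\|r\|-\|r\|^2 .
\end{align*}
If $t=0$ or $t\ge\delta/\omega$, then $|t-\delta|\ge(1-\omega)\delta$. So the bracket is positive for all these $t$ when $j$ is large.

Next let $i\ge1$. Since $b_{j+i}\perp\nu$, Lemma 2.6(c) gives
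\[
[x_{j+i},b_{j+i};p,0]=s^2[\xi_i,\eta_i;u,0]\ge\frac{s^2\varepsilon}{8}=\frac{\lambda q\Lambda}{16}\,\delta^2 .
\]
By \eqref{coord}, the coefficient of $t$ in \eqref{pit} is at most $2\delta$ in absolute value. So the terms involving $t$ sum to at least $-\delta^2/(q(1-q))$. By \eqref{Lam}, the pair $(x_{j+i},b_{j+i})$ is strictly compatible with every $\pi_t$.

Splitting the bracket along $\nu$ and $\nu^\perp$, we also obtain
\[
[x_{j+i},b_{j+i};x_j,b_j]=(\lambda-1)\rho^2+s^2[\xi_i,\eta_i;(1-\delta)u,0]\ge-\delta^2+\frac{\lambda q\Lambda}{16}\,\delta^2>0 .
\]
Finally, the pairs with index greater than $j$ are mutually compatible, because their brackets are $s^2$ times those in Lemma 2.6. This proves the claim, and hence the theorem in $\ell^2$.

If $\limsup m_n/\log n>1/\log(1/\alpha)$, we can choose $q$ so that $\liminf d_j\omega^j=0$. The one-dimensional case of Lemma 2.6 then suffices in Step 2, and the whole construction takes place in $\mathbb R^2$. \hfill$\square$

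\medskip
\noindent\textbf{Remark 3.4.} The intersection with $C_n$ must indeed be restored in \cite[Theorem 3.1]{GUKM}. Take the planar mapping of Theorem 3.3 for $m_n=n-1$ and $\alpha=3/4$, so that $y_n=(I-B/2)x_n$. As $B/2$ is a strict contraction, $M=(I-B/2)^{-1}-I$ is defined everywhere and Lipschitz. It is monotone because $B$ is firmly nonexpansive. The bifunction $f(x,y)=\langle Mx,y-x\rangle$ satisfies the hypotheses of Lemma 2.4, and $y_n=T_1^fx_n$. The divergent sequence is therefore the one displayed in \cite{GUKM}, with $N=1$, $C=Q=\mathbb R^2$, $A_1=S_1=I$, $f_1=f$, $g_1=0$, $r_n=1$ and $\theta_n=0$.

\medskip
\noindent\textbf{Remark 3.5.} Three questions are not settled here. The first concerns schedules with $\limsup m_n/\log n=1/(2\log(1/\alpha))$ that violate (C2). The second is the exact constant in a fixed finite dimension at least two, which our theorems place between $1/(2\log(1/\alpha))$ and $1/\log(1/\alpha)$. The third concerns the powers $S^n$ and the error terms $\theta_n$ used in \cite{GUKM} for total asymptotically strict pseudo contractions. The proof of Theorem 3.1 needs all half-spaces to come from one mapping, so it does not cover them.

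\end{document}
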